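\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for the Schr\"odinger Bridge\\
with Approximate Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger bridges are trained by alternating projections, and in practice each projection has an error $\epsilon$. \citet{Chen23} bound the error of the marginals after $k$ iterations by the usual $1/k$ term plus $O(\epsilon^{1/2}+k^{1/2}\epsilon)$. We derive this bound in three short steps. Their argument relies on an unstated uniform estimate for the potentials, and we show that their statement is false if nothing is assumed about the cost or the potentials. Our proof needs only a weaker form of that estimate. We then establish the weaker form by H\"older's inequality for every cost with an exponential moment, which covers all nondegenerate reference diffusions with Lipschitz drift. For these costs the same three steps remove the term $k^{1/2}\epsilon$, so the errors do not accumulate.
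\end{abstract}

\section{Introduction}

The Schr\"odinger bridge problem (SBP) looks for the process closest to a reference diffusion among those with prescribed initial and terminal laws. Generative models solve it by iterative proportional fitting (IPF), which corrects the two marginals in turn \citep{DSB,Vargas21}. The corrections are learned, so they never reach their targets exactly.

Theorem~1 of \citet{Chen23} gives a convergence rate for this approximate IPF (aIPF). Its proof takes eight lemmas and two propositions. It carries error terms through a list of entropy identities, compares couplings two steps apart, and solves a linear program. It also treats the increments of the potentials as having quadratic growth uniformly in the iteration, which is neither assumed nor proved there. Our contributions are the following:
\begin{itemize}
\item We prove their bound, with the same leading constant and for all $k$, in about one page. The list of identities, the two-step comparison, the linear program and the smoothness assumption are not needed. An $L^2$ bound on the increments replaces uniform quadratic growth.
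\item We prove this $L^2$ bound for all costs with an exponential moment, by showing that a negative moment of the iterates contracts. This makes the theorem unconditional for the standard reference diffusions and improves the error to $O(\epsilon^{1/2})$, uniformly in $k$.
\item We show by example that the statement fails for unrestricted costs, so some condition beyond the three listed by \citet{Chen23} is unavoidable.
\end{itemize}

\section{Related Work}

\paragraph{Exact IPF} The telescoping of entropies goes back at least to \citet{Rus95}. The $1/k$ rate is due to \citet{Leger21}. Its derivation from telescoping and monotonicity is in \citet[Section~6]{Nutz22}; see also \citet[Proposition~4]{DSB}. \citet{Chen23} follow this outline, and so do we. Summing over the most recent iterations only is a device used by \citet[Proposition~4.3]{GN25}, who also bound the exact potentials under structural growth conditions on the cost. Our moment condition is the one under which \citet{NW23} prove convergence in total variation. \citet{BG27} obtain qualitative convergence for integrable costs.

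\paragraph{Approximate IPF} \citet{Vargas21} conjectured an error bound, and \citet{Chen23} is the closest earlier result. For bounded costs or domains, approximately linear convergence is shown by \citet{Deng23,Deng24}. \citet{DDD24} prove uniform stability under a fixed change of marginals on compact spaces, and \citet{KHK23} handle noise by introducing step sizes. We are not aware of an earlier form of Lemma~\ref{lem:holder}.

\section{Preliminaries}

\subsection{Schr\"odinger Bridge Problem}

Let $\mu_\star,\nu_\star$ be probability measures on $\R^d$ with positive $C^1$ densities, and put $\rho=\mu_\star\otimes\nu_\star$. The cost $c$ is a finite Borel function with $e^{-c}\in L^1(\rho)$. After adding a constant to $c$, the Gibbs measure $\dd\G=e^{-c}\,\dd\rho$ has mass one. The static bridge $\pi_\star$ minimizes $\KL(\cdot|\G)$ over the couplings of $\mu_\star$ and $\nu_\star$, and as usual the minimum is taken to be finite. In generative modeling $c=-\log\mathrm{Ker}$, where $\mathrm{Ker}(x,y)$ is the transition density from time $0$ to time $T$ of
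\begin{equation}\label{eq:sde}
\dd x_t=f(x_t,t)\,\dd t+g(t)\,\dd W_t .
\end{equation}

\subsection{Two Entropy Inequalities}

We write $P(F)=\int F\,\dd P$ and use two standard facts \citep[Section~1]{Nutz22}. The \emph{data processing inequality} says that $\KL$ does not increase when two joint laws are replaced by their first marginals, or by their second marginals. The \emph{entropy inequality} says that, for probability measures $P,Q$ and any $F$ whose negative part is $P$-integrable,
\begin{equation}\label{eq:entropy}
P(F)\le \KL(P|Q)+\log Q(e^F).
\end{equation}

\section{Provably Convergent Schr\"odinger Bridge}

\subsection{Approximate Iterative Proportional Fitting (aIPF)}

Let $\mu_n,\nu_n$ be the marginals of the $n$-th iterate $\pi_n$. The algorithm starts at $\pi_{-1}=\G$ and fits approximate targets $\nu_{\star,k}\approx\nu_\star$ and $\mu_{\star,k+1}\approx\mu_\star$ in turn:
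\begin{equation}\label{eq:aipf}
\frac{\dd\pi_{2k}}{\dd\pi_{2k-1}}=\frac{\dd\nu_{\star,k}}{\dd\nu_{2k-1}}(y),\qquad
\frac{\dd\pi_{2k+1}}{\dd\pi_{2k}}=\frac{\dd\mu_{\star,k+1}}{\dd\mu_{2k}}(x),\qquad k\ge0 .
\end{equation}
The targets are probability measures with positive $C^1$ densities. Hence every $\pi_n$ is equivalent to $\rho$, and $\nu_{2k}=\nu_{\star,k}$, $\mu_{2k+1}=\mu_{\star,k+1}$. \citet{Chen23} write the same iterates with potentials,
\[
\dd\pi_{2k}=e^{\varphi_k\oplus\psi_k-c}\,\dd(\mu_{\star,k}\otimes\nu_{\star,k}),\qquad
\dd\pi_{2k-1}=e^{\varphi_k\oplus\psi_{k-1}-c}\,\dd(\mu_{\star,k}\otimes\nu_{\star,k-1}),
\]
where $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$. The start $\pi_{-1}=\G$ corresponds to $\varphi_0=\psi_{-1}=0$, $\mu_{\star,0}=\mu_\star$ and $\nu_{\star,-1}=\nu_\star$.

\subsection{Convergence Analysis}

A new error enters at every step, which leads to the question
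\begin{center}
\emph{Do the errors of the projections build up as $k$ grows?}
\end{center}
We keep the first two assumptions of \citet{Chen23}. Their third, Lipschitz continuity of the scores, is not used.

\begin{assump}[Dissipativity]\label{as:diss}
There are $m_{\rm ds}>0$ and $b_{\rm ds}\ge0$ such that the density $p$ of each of $\mu_\star,\nu_\star$ satisfies $\langle x,-\nabla\log p(x)\rangle\ge m_{\rm ds}|x|^2-b_{\rm ds}$ for all $x$.
\end{assump}

\begin{assump}[$\epsilon$-approximation]\label{as:eps}
For some $\epsilon\in(0,1]$ and all $k$, the functions $a_k=\log\frac{\dd\mu_{\star,k}}{\dd\mu_\star}$ and $b_k=\log\frac{\dd\nu_{\star,k}}{\dd\nu_\star}$ satisfy $|\nabla a_k|\le\epsilon$ and $|\nabla b_k|\le\epsilon$ everywhere.
\end{assump}

\emph{Remark:} The original proof uses one more hypothesis. Its change-of-measure estimate (Lemma~5 in the arXiv version) is for functions of quadratic growth. The proofs of Lemma~2(ii) and Proposition~4 there apply it to the increments $\psi_k-\psi_{k-1}$, with a constant independent of $k$. Uniform quadratic growth implies the weaker condition
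\begin{equation}\label{eq:U}
\sup_{k\ge0}\|\psi_k-\psi_{k-1}\|_{L^2(\nu_\star)}\le M, \tag{U}
\end{equation}
which is all that we need. Appendix~\ref{app:examples} shows that the hypothesis cannot simply be deleted. It can, however, be derived from a condition on the cost.

\begin{assump}[Exponential moment]\label{as:cost}
$\rho(e^{\lambda c})<\infty$ for some $\lambda>0$.
\end{assump}

\emph{Remark:} Under Assumption~\ref{as:diss}, this is automatic when $c$ comes from \eqref{eq:sde} with Lipschitz drift and nondegenerate noise (Appendix~\ref{app:prelim}). This includes the VE and VP diffusions considered by \citet{Chen23}.

The proof has three steps. By data processing, the error of the marginals increases by at most $O(\epsilon)$ per iteration. By telescoping, the sum of consecutive errors is controlled by the gain in the dual objective. Averaging over a window of recent iterations then bounds the last error. Under Assumption~\ref{as:cost} the dual objective stays bounded, so a window of length $\epsilon^{-1/2}$ suffices however large $k$ is.

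\begin{theorem}[Approximately Sublinear Rate for Marginals]\label{thm:main}
Let Assumptions~\ref{as:diss} and~\ref{as:eps} hold, and put $\Delta=\KL(\pi_\star|\G)-\KL(\pi_0|\G)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:U} holds, then for all $k\ge1$,
\[
\max\big\{\KL(\mu_{2k}|\mu_\star),\ \KL(\nu_\star|\nu_{2k-1})\big\}\le\frac{\Delta}{k}+C\big(\epsilon^{1/2}+k^{1/2}\epsilon\big).
\]
\item[(ii)] If Assumption~\ref{as:cost} holds, then so does \eqref{eq:U}, and for all $k\ge1$,
\[
\max\big\{\KL(\mu_{2k}|\mu_\star),\ \KL(\nu_\star|\nu_{2k-1})\big\}\le\frac{\Delta}{k}+C\epsilon^{1/2}.
\]
\end{enumerate}
The constant $C$ depends only on $\mu_\star$, $\nu_\star$, $c$ and, in (i), on $M$.
\end{theorem}

Part (i) is the bound of \citet{Chen23}, under weaker hypotheses than their proof uses. Part (ii) shows that early stopping is not needed to control the marginals. Both parts are proved together in Appendix~\ref{app:main}.

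\section{Conclusion}

The rate of aIPF follows from data processing, a telescoping sum and an average over recent iterations. An unbounded cost requires one further ingredient, a uniform bound on the potentials, and H\"older's inequality supplies it. We leave open the best power of $\epsilon$, and the weakest condition on the cost that implies \eqref{eq:U}.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

Appendix~\ref{app:prelim} records what the assumptions give. Appendix~\ref{app:conv} proves Theorem~\ref{thm:main}. Appendix~\ref{app:examples} contains the counterexamples and is not used in the proof.

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Size of the perturbations]\label{lem:w}
Under Assumptions~\ref{as:diss} and~\ref{as:eps}, $\mu_\star$ and $\nu_\star$ integrate $e^{s|x|^2}$ for every $s<m_{\rm ds}/2$, and
\[
|a_k|,\ |b_k|\le\epsilon w,\qquad\text{where}\quad w(x)=|x|+\log\big(\mu_\star(e^{|\cdot|})+\nu_\star(e^{|\cdot|})\big).
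\]
In particular, every power of $e^w$ is integrable under $\mu_\star$ and $\nu_\star$.
\end{lemma}

\begin{proof}
For a unit vector $z$, dissipativity gives $\frac{\dd}{\dd t}\log p(tz)\le-m_{\rm ds}t+b_{\rm ds}/t$. Integrating from $t=1$ yields $p(x)\le C|x|^{b_{\rm ds}}e^{-m_{\rm ds}|x|^2/2}$ for $|x|\ge1$.

Next, $|a_k(x)-a_k(0)|\le\epsilon|x|$ and $\mu_\star(e^{a_k})=1$. By Jensen's inequality, $e^{-a_k(0)}=\mu_\star(e^{a_k-a_k(0)})$ therefore lies between $\mu_\star(e^{|\cdot|})^{-\epsilon}$ and $\mu_\star(e^{|\cdot|})^{\epsilon}$. The same argument applies to $b_k$.
\end{proof}

\paragraph{Costs of diffusions} By Lemma~\ref{lem:w}, Assumption~\ref{as:cost} holds whenever $c(x,y)\le C(1+|x|^2+|y|^2)$. This is immediate for the Gaussian kernels of the VE and VP diffusions. More generally, suppose that for some $\kappa\ge1$,
\[
\kappa^{-1}\le g(t)\le\kappa,\qquad |f(0,t)|\le\kappa,\qquad |f(x,t)-f(x',t)|\le\kappa\max\{1,|x-x'|\}.
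\]
Then \citet[Theorem~1.2(i)]{MPZ21} give $C^{-1}e^{-C|y-\Theta(x)|^2}\le\mathrm{Ker}(x,y)\le C$, where $\Theta$ is the time-$T$ flow of a mollification of $f$. By Gr\"onwall's inequality $\Theta$ grows at most linearly, so $c$ grows at most quadratically.

\section{Convergence Analysis for the Marginals}\label{app:conv}

\paragraph{Notations} The letter $C$ denotes constants with the dependence stated in Theorem~\ref{thm:main}. Put $S_n=\log(\dd\pi_n/\dd\G)$, and write $\|F\|_p=\rho(|F|^p)^{1/p}$ for $p>0$. H\"older's inequality $\|FH\|_s\le\|F\|_p\|H\|_q$, with $1/s=1/p+1/q$, is valid for all positive exponents. Also, $\|uv\|_p=\|u\|_p\|v\|_p$ when $u$ depends only on $x$ and $v$ only on $y$.

The following lemma is needed only for part (ii).

\begin{lemma}[Uniform bound on the potentials]\label{lem:holder}
Under Assumptions~\ref{as:diss}--\ref{as:cost}, $\|S_n\|_2\le C$ for all $n$.
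\end{lemma}

\begin{proof}
Define $\gamma,\theta,\delta\in(0,1)$ by $1/\gamma=1+1/\lambda$, $1/\theta=1+2/\gamma$ and $\delta=\theta/2$. Since $\pi_n$ has mass one,
\begin{equation}\label{eq:upper}
\|e^{S_n}\|_\gamma\le\|e^{S_n-c}\|_1\|e^c\|_\lambda=\|e^c\|_\lambda .
\end{equation}

We now bound a negative moment. By \eqref{eq:aipf}, we can write $e^{S_{2k-1}}=u_k(x)v_{k-1}(y)$ and $e^{S_{2k}}=u_k(x)v_k(y)$, with $u_0=v_{-1}=1$. Fix $k\ge0$, and abbreviate $\pi=\pi_{2k-1}$ and $r=\dd\nu_{2k-1}/\dd\nu_\star$. H\"older's inequality under $\pi$ gives
\[
\|r\,v_{k-1}^{-\theta}\|_1^{1/\theta}=\|1/v_{k-1}\|_{L^\theta(\pi)}
\le\|1/(u_kv_{k-1})\|_{L^1(\pi)}\,\|u_k\|_{L^{\gamma/2}(\pi)}\le C\|u_k\|_\gamma .
\]
In the last step, the first factor is the mass of $\G$, which is one. The second is bounded by Cauchy--Schwarz, because for $k\ge1$ the first marginal of $\pi$ is $e^{a_k}\mu_\star\le e^w\mu_\star$; for $k=0$ it equals one.

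The update \eqref{eq:aipf} reads $1/v_k=e^{-b_k}\cdot r\,v_{k-1}^{-\theta}\cdot v_{k-1}^{-(1-\theta)}$. H\"older's inequality with $1/\delta=1+1+(1-\theta)/\delta$ gives the first bound below. The second follows from the same argument applied to $\pi_{2k}$, with $x$ and $y$ exchanged:
\[
\|1/v_k\|_\delta\le C\|u_k\|_\gamma^\theta\,\|1/v_{k-1}\|_\delta^{1-\theta},\qquad
\|1/u_{k+1}\|_\delta\le C\|v_k\|_\gamma^\theta\,\|1/u_k\|_\delta^{1-\theta}.
\]
Multiply the two bounds, and note that $\|u_k\|_\gamma\|v_k\|_\gamma=\|e^{S_{2k}}\|_\gamma\le C$ by \eqref{eq:upper}. For $N_k=\|e^{-S_{2k-1}}\|_\delta$ we obtain, with a constant $C_0\ge1$,
\[
N_{k+1}\le C_0N_k^{1-\theta},\qquad N_0=1 .
\]
By induction, $N_k\le C_0^{1/\theta}$ for all $k$.

For even indices, $e^{-S_{2k}}=e^{-b_k}\cdot r\cdot e^{-S_{2k-1}}$ gives $\|e^{-S_{2k}}\|_\eta\le CN_k$, where $1/\eta=2+1/\delta$. As $\eta<\delta<\gamma$, these bounds and \eqref{eq:upper} show that $\rho(e^{\eta|S_n|})\le C$ for all $n$. The lemma follows.
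\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $k\ge0$, put
\[
\ell_k=\log\frac{\dd\nu_\star}{\dd\nu_{2k-1}},\qquad
\alpha_k=\KL(\mu_{2k}|\mu_\star),\qquad
\beta_k=\KL(\nu_\star|\nu_{2k-1})=\nu_\star(\ell_k).
\]
By the definition of the iterates,
\[
\ell_k=\psi_k-\psi_{k-1}-b_{k-1}=S_{2k}-S_{2k-1}-b_k .
\]
So Assumption~\ref{as:cost} implies \eqref{eq:U}, by Lemmas~\ref{lem:w} and~\ref{lem:holder}. In both parts of the theorem we thus have $\beta_k\le\|\ell_k\|_2\le C$.

\paragraph{Step 1: data processing.} For $k\ge1$, the data processing inequality and \eqref{eq:aipf} give
\begin{align}
\KL(\mu_{2k}|\mu_{\star,k})&\le\KL(\pi_{2k}|\pi_{2k-1})=\KL(\nu_{\star,k}|\nu_{2k-1}),\label{eq:dp1}\\
\KL(\nu_{\star,k}|\nu_{2k+1})&\le\KL(\pi_{2k}|\pi_{2k+1})=\KL(\mu_{2k}|\mu_{\star,k+1}).\label{eq:dp2}
\end{align}
We replace the approximate targets by the exact ones. Lemma~\ref{lem:w} gives $|e^{b_j}-1|\le|b_j|e^{|b_j|}\le\epsilon e^{2w}$. Hence, by Cauchy--Schwarz, for all $j,k\ge0$,
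\begin{equation}\label{eq:swap}
\big|\KL(\nu_{\star,j}|\nu_{2k-1})-\beta_k\big|=\big|\nu_\star\big(\ell_k(e^{b_j}-1)+b_je^{b_j}\big)\big|\le C\epsilon .
\end{equation}
In particular, the terms of \eqref{eq:dp1} are at most $C$. The entropy inequality \eqref{eq:entropy} then gives $\mu_{2k}(w)\le\KL(\mu_{2k}|\mu_{\star,k})+\log\mu_\star(e^{2w})\le C$. So for all $j,k\ge1$,
\[
\big|\KL(\mu_{2k}|\mu_{\star,j})-\alpha_k\big|=|\mu_{2k}(a_j)|\le C\epsilon .
\]
With these two replacements, \eqref{eq:dp1} and \eqref{eq:dp2} become
\begin{equation}\label{eq:mono}
\alpha_k\le\beta_k+C\epsilon,\qquad \beta_{k+1}\le\alpha_k+C\epsilon,\qquad k\ge1 .
\end{equation}

\paragraph{Step 2: telescoping.} Let $D_n=\pi_\star(S_n)$ be the dual objective. We have $S_{-1}=0$ and
\[
S_{2k}-S_{2k-1}=\ell_k+b_k,\qquad S_{2k+1}-S_{2k}=\log\frac{\dd\mu_\star}{\dd\mu_{2k}}+a_{k+1}.
\]
These increments have $\pi_\star$-integrable negative parts, so \eqref{eq:entropy} gives $D_n\le\KL(\pi_\star|\G)<\infty$. Integrating the increments against $\pi_\star$ and using $\KL(\mu_\star|\mu_{2k-2})\ge0$, we get
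\begin{equation}\label{eq:tele}
\beta_k\le D_{2k}-D_{2k-2}+C\epsilon,\qquad k\ge1 .
\end{equation}
Moreover, $D_0=\beta_0+\nu_\star(b_0)\ge\KL(\pi_0|\G)-C\epsilon$ by \eqref{eq:swap}, because $\KL(\pi_0|\G)=\KL(\nu_{\star,0}|\nu_{-1})$. Therefore
\begin{equation}\label{eq:total}
D_{2k}-D_0\le\Delta+C\epsilon\quad(k\ge0),\qquad\text{and in particular}\quad\Delta\ge-C\epsilon .
\end{equation}
Finally, for $0\le j\le k$,
\begin{equation}\label{eq:B}
D_{2k}-D_{2j}\le CB,\qquad\text{where $B=1+k\epsilon$ in (i) and $B=1$ in (ii).}
\end{equation}
In (i), this holds because $D_{2k}\le C$, while \eqref{eq:tele} gives $D_{2j}\ge D_0-Cj\epsilon\ge-C(j+1)\epsilon$. In (ii), $S_n$ is a sum of integrable functions of one variable each, so $|D_n|=|\rho(S_n)|\le C$ by Lemma~\ref{lem:holder}.

\paragraph{Step 3: averaging.} Let $1\le m\le k$. By \eqref{eq:mono}, $\beta_k\le\beta_j+Cm\epsilon$ whenever $k-m<j\le k$. Averaging over these $j$ and applying \eqref{eq:tele}, we obtain
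\[
\beta_k\le\frac{D_{2k}-D_{2k-2m}}{m}+Cm\epsilon .
\]
Choose $m=\min\{k,\lceil(B/\epsilon)^{1/2}\rceil\}$, so that $\epsilon\le m\epsilon\le2(B\epsilon)^{1/2}$. If $m=k$, the fraction is at most $\Delta/k+C\epsilon$ by \eqref{eq:total}. If $m<k$, it is at most $C(B\epsilon)^{1/2}$ by \eqref{eq:B}, and $\Delta/k\ge-C\epsilon$. In either case
\[
\beta_k\le\frac{\Delta}{k}+C(B\epsilon)^{1/2},
\]
and by \eqref{eq:mono} the same bound holds for $\alpha_k$. Since $(B\epsilon)^{1/2}\le\epsilon^{1/2}+k^{1/2}\epsilon$ in (i) and $(B\epsilon)^{1/2}=\epsilon^{1/2}$ in (ii), the theorem is proved. \qed

\section{Counterexamples for Unrestricted Costs}\label{app:examples}

In both examples $d=1$ and $\mu_\star=\nu_\star=N(0,1)$. One target equals $N(\epsilon,1)$ and all the others are exact, so the three assumptions of \citet{Chen23} hold. The cost does not depend on $\epsilon$ and belongs to $L^1(\rho)$, so $\KL(\pi_\star|\G)\le\KL(\rho|\G)<\infty$.

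\paragraph{A diffusion cost with $\Delta=-\infty$} Let $q$ be the standard normal density and $h(y)=e^{y^2/2}/(1+y^2)$. Put $\mathrm{Ker}(x,y)=q(y-x)e^{-h(y)}/Z(x)$, where $Z(x)$ normalizes in $y$. This is the transition density of a Doob transform of Brownian motion on $[0,1]$. As $h$ is even,
\[
1\ge Z(x)=q(x)\int\cosh(xy)\,e^{-y^2/2-h(y)}\,\dd y\ge q(x)/C .
\]
Together with $\nu_\star(h)<\infty$, this gives $c=-\log\mathrm{Ker}\in L^1(\rho)$ and $\dd\nu_{-1}/\dd\nu_\star\le Ce^{-h}$. For $\nu_{\star,0}=N(\epsilon,1)$ we get $\KL(\pi_0|\G)\ge\nu_{\star,0}(h)-\log C=\infty$. The right-hand side of the bound is then $-\infty$ for every $\epsilon>0$.

\paragraph{An infinite error with $\Delta$ finite} Changing the leading constant does not repair the statement. For $i\ge1$, let $I_i=[i,i+1)$ and $L_i=1/(i^2\nu_\star(I_i))$. Since $\sum_ie^{-L_i}\le\sum_i1/L_i\le1/2$, there are disjoint intervals $A_i$ with $\mu_\star(A_i)=e^{-L_i}$. Set $c=2L_i$ on $(\R\setminus A_i)\times I_i$ and $c=0$ elsewhere, so that $\rho(c)\le\sum_i2/i^2$. Take $\nu_{\star,1}=N(\epsilon,1)$.

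The iterates $\pi_0$ and $\pi_1$ are exact, so $\Delta$ is finite and $\dd\pi_1=u(x)v(y)e^{-c}\,\dd\rho$ with
\[
1/v(y)=\mu_\star(e^{-c(\cdot,y)}),\qquad 1/u(x)=\nu_\star(v\,e^{-c(x,\cdot)}).
\]
Thus $v=1$ on $(-\infty,1)$ and $v\le e^{L_i}$ on $I_i$. It follows that $u\le2$ everywhere and $u\ge e^{-L_i}$ on $A_i$. Conditionally on $y\in I_i$, the set $A_i$ therefore has weight at least $e^{-2L_i}$, and its complement has weight at most $2e^{-2L_i}$. The next projection preserves these conditional laws, so
\[
\mu_2(A_i)\ge\tfrac13\,\nu_{\star,1}(I_i)\ge\tfrac13\,e^{\epsilon i-\epsilon^2/2}\,\nu_\star(I_i).
\]
For $F=\frac12\sum_iL_i\mathbf 1_{A_i}$ we have $\mu_\star(e^F)\le1+\sum_ie^{-L_i/2}\le2$, whereas $\mu_2(F)\ge\sum_ie^{\epsilon i-\epsilon^2/2}/(6i^2)=\infty$. By \eqref{eq:entropy}, $\KL(\mu_2|\mu_\star)=\infty$ for every $\epsilon>0$.

\end{document}
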